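# How Many Traces Does a Polynomial Preconditioner Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Doikov and Rodomanov showed that a preconditioner of degree $\tau$, built from the traces $\operatorname{tr}B,\dots,\operatorname{tr}B^\tau$ of a curvature matrix $B\in\mathbb R^{n\times n}$, makes gradient methods insensitive to the top $\tau$ eigenvalues of $B$. We determine how far this can be improved by polynomials whose coefficients are arbitrary functions of the first $m$ traces. Let the remaining eigenvalues lie in a known interval $[1,\kappa]$ with $\kappa\ge2$, and let $\tau\le m\le n-2$. We prove that the best worst-case condition number for degree $\tau$ is, up to absolute constants,
$$\kappa\,(n-\tau)^{1/(m-\tau+1)},$$
and we find the corresponding value for every higher degree. Thus the symmetric polynomial preconditioner is optimal for the information it uses, while one more trace replaces its factor $n-\tau$ by $\sqrt{n-\tau}$. Removing this factor takes $\tau+\Theta(\log(n-\tau))$ traces. If $\kappa$ is unknown, $2\tau+O(\log n)$ traces suffice. In contrast, for $n\ge\tau^2$, staying within a constant factor of the best polynomial of degree $\tau$ on every matrix takes $\Theta(\tau\log n)$ traces.

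**Keywords:** Convex optimization, Preconditioning, Lower bounds, Symmetric polynomials, Power sums

## 1 Introduction

**Motivation.** Consider minimizing a convex function with $\mu B\preceq\nabla^2f(x)\preceq LB$, where $\mu>0$ and $B\succ0$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. Let a preconditioner $P$ satisfy $\alpha B^{-1}\preceq P\preceq\beta B^{-1}$. By [1], the preconditioned Gradient Method (GM) and Fast Gradient Method (FGM) reach accuracy $\epsilon$ in
$$O\Big(\tfrac\beta\alpha\tfrac L\mu\log\tfrac1\epsilon\Big)\qquad\text{and}\qquad O\Big(\sqrt{\tfrac\beta\alpha\tfrac L\mu}\,\log\tfrac1\epsilon\Big)\tag{1}$$
iterations, respectively.

Doikov and Rodomanov [1] gave two ways to reduce $\beta/\alpha$ with a polynomial of degree $\tau$ in $B$. Their *symmetric polynomial preconditioner* $P_\tau$ is a fixed matrix computed from $\tau$ traces, for instance $P_1=\operatorname{tr}(B)I-B$. It works in both methods and gives
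$$\beta/\alpha\le(\lambda_{\tau+1}+\dots+\lambda_n)/\lambda_n.$$
Their *Krylov preconditioning*, analyzed for GM, recomputes the polynomial from each gradient. It competes with the best polynomial of degree $\tau$, and in particular it achieves $\lambda_{\tau+1}/\lambda_n$.

The two guarantees can differ by a factor of $n-\tau$. We ask whether this loss comes from the particular formula for $P_\tau$ or from the use of traces, and how quickly further traces remove it.

**Related Work.** The closest work is [1], which proves upper bounds only. The tail sum above also governs coordinate descent with volume sampling [2]. Classical minimax and least-squares polynomial preconditioners [3, 4] start from an interval containing the spectrum. When outlying eigenvalues are known, it is standard to annihilate them by linear factors and to treat the rest by a Chebyshev polynomial [5]. Our upper bounds reuse these ideas. The new difficulty is that a few traces do not determine the outliers.

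Traces have been used to bound individual eigenvalues [6] and to estimate the spectral distribution [7]. The sets of real vectors with prescribed power sums were studied in [8]. A preconditioner needs a different kind of estimate, since one polynomial must be small wherever an outlier could be. Lower bounds for linear systems in the matrix-vector model [9] concern different information. We know of no earlier lower bound for preconditioners built from traces. Our counting of sign changes follows the classical theory of the Markov moment problem [10].

**Contributions.**

- We show that $P_\tau$ is optimal for $\tau$ traces and degree $\tau$. In the limit of large outliers this holds with the exact constant, among rules that always return a positive definite matrix (Section 3).
- We find the minimax condition number up to absolute constants for $m\le n-2$ traces and every degree, when a bound $\kappa$ on $\lambda_{\tau+1}$ is given (Section 4). This is our main result.
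- We give two rules that need no such bound. We also show that competing with the best polynomial requires a multiplicative logarithmic overhead in traces, whereas cutting off outliers requires an additive one (Section 5).

| Traces | Preconditioner | Worst-case $\beta/\alpha$ | Needs $\kappa$ |
|---|---|---|---|
| fewer than $\tau$ | any | $+\infty$ | |
| $\tau$ | $P_\tau$ [1] | $(n-\tau)\kappa$, optimal order | no |
| $\tau+p-1\le n-2$ | Algorithm 1 | $\Theta\big((n-\tau)^{1/p}\kappa\big)$, optimal order | yes |
| $2\tau+p$, $p\ge2$ | Theorem 5 | at most $4(n-\tau)^{1/p}\kappa$ | no |

*Table 1: Preconditioners of degree $\tau$ for matrices with $\lambda_n\ge1$ and $\lambda_{\tau+1}\le\kappa$, where $\kappa\ge2$.*

## 2 Notation and Assumptions

Throughout, $1\le\tau<n$, and $\|\cdot\|$ is the spectral norm. We write
$$t_j=\operatorname{tr}B^j,\qquad \operatorname{tail}_p(B)=\Big(\sum_{i>\tau}\lambda_i^p\Big)^{1/p}.$$
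For a real polynomial $\varphi$, the best ratio $\beta/\alpha$ for $P=\varphi(B)$ is
$$\operatorname{cond}_B(\varphi)=\frac{\max_i\lambda_i\varphi(\lambda_i)}{\min_i\lambda_i\varphi(\lambda_i)}.$$
We set it to $+\infty$ unless $\varphi(B)\succ0$.

**Definition.** An *$(m,d)$-rule* is an arbitrary map from $(t_1,\dots,t_m)$ to real polynomials of degree at most $d$. It may depend on $n$. Its output on the traces of $B$ is denoted by $\varphi_B$.

We assume exact traces and exact arithmetic.

Let $\mathcal Q_d$ be the set of real polynomials $q$ of degree at most $d$ with $q(0)=1$. Given $q(s)=\prod_j(1-\omega_js)$ with $\omega_j\in\mathbb C$, and $\Theta>0$, define
$$q^{[\Theta]}(s)=\prod_{j:\ 0<\operatorname{Re}\omega_j\le1/\Theta}(1-s\operatorname{Re}\omega_j).$$
Every omitted factor has modulus at least one for $s\ge2\Theta$. Hence
$$|q^{[\Theta]}|\le1\ \text{ on }[0,2\Theta],\qquad |q^{[\Theta]}|\le|q|\ \text{ on }[2\Theta,\infty).\tag{2}$$
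We turn $q$ into a preconditioner by setting
$$\operatorname{Prec}(q,\Theta)(s)=\frac{2\Theta-(2\Theta-s)\,q^{[\Theta]}(s)}{s},\qquad \operatorname{Prec}(q,0)(s)=\frac{1-q(s)}s.$$

**Lemma 1.** *Let $q\in\mathcal Q_d$ and $\Theta\ge0$. Assume that $|sq(s)|\le\Theta$ at every eigenvalue $s\ge2\Theta$ of $B$. Then $\varphi=\operatorname{Prec}(q,\Theta)$ is a polynomial of degree at most $d$, and*
$$\operatorname{cond}_B(\varphi)\le4\max\{1,\Theta/\lambda_n\}.$$
*If $\Theta>0$, then also $\varphi(0)\ge1$ and $0<\lambda_i\varphi(\lambda_i)\le4\Theta$ for all $i$.*

We also use the shifted Chebyshev polynomial $\Pi_N$ of degree $N$ and the Fejér polynomial $F_N\in\mathcal Q_{N-1}$, defined by
$$\Pi_N(\sin^2\theta)=\sin^2N\theta,\qquad F_N(s)=\frac{\Pi_N(s)}{N^2s}.$$

**Lemma 2.** *For every $N\ge1$:*

1. *$0\le F_N(s)\le\min\{1,1/(N^2s)\}$ on $[0,1]$, and $F_N\ge\frac12$ on $[0,N^{-2}]$.*
2. *$|\Pi_N(s)|\le(4s)^N$ for $s\ge1$.*
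3. *For $y\in(0,1)$, the equation $\Pi_N(s)=y$ has $N$ roots in $(0,1)$. The sum of their $j$th powers is a polynomial in $y$ of degree at most $j/N$.*

## 3 Optimality of Symmetric Polynomials

Let $\sigma_j$ be the elementary symmetric polynomials, and let $\lambda_{-i}$ be the spectrum with $\lambda_i$ removed. It is shown in [1, Section 4] that $P_\tau=\varphi_*(B)$, where $\varphi_*(\lambda_i)=\sigma_\tau(\lambda_{-i})$ and
$$\operatorname{cond}_B(\varphi_*)=\frac{\lambda_1\sigma_\tau(\lambda_{-1})}{\lambda_n\sigma_\tau(\lambda_{-n})}.$$
Explicitly, $\varphi_*(s)=\sum_{j=0}^\tau(-s)^j\sigma_{\tau-j}(\lambda)$. By Newton's identities, this is a $(\tau,\tau)$-rule.

Separating the largest index in each monomial gives $\lambda_1\sigma_\tau(\lambda_{-1})\le\sigma_{\tau+1}(\lambda)\le\sigma_\tau(\lambda_{-n})\operatorname{tail}_1(B)$. Therefore, as in [2],
$$\operatorname{cond}_B(\varphi_*)\le\operatorname{tail}_1(B)/\lambda_n.\tag{3}$$
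Our first result shows that (3) cannot be improved, whatever the small eigenvalues are.

**Theorem 1.** *Consider a $(\tau,\tau)$-rule with $\varphi_B(B)\succ0$ for all $B\succ0$. Fix $x_1>\dots>x_\tau>0$ and $\lambda_{\tau+1}\ge\dots\ge\lambda_n>0$. Let $B=\operatorname{Diag}(\Lambda x_1,\dots,\Lambda x_\tau,\lambda_{\tau+1},\dots,\lambda_n)$. Then*
$$\liminf_{\Lambda\to\infty}\ \operatorname{cond}_B(\varphi_B)\ \ge\ \frac{\lambda_{\tau+1}+\dots+\lambda_n}{\lambda_n}.$$

An improvement must therefore use more traces or a higher degree.

## 4 The Trade-off between Traces and Degree

### 4.1 Main Result

Define the minimax condition number
$$V=\inf_{(m,d)\text{-rules}}\ \sup\big\{\operatorname{cond}_B(\varphi_B):\ \lambda_n\ge1,\ \lambda_{\tau+1}\le\kappa\big\}.$$
Here the rule may depend on $\tau$ and $\kappa$. For $m,d\ge\tau$, put
$$p=m-\tau+1,\qquad\Gamma=\begin{cases}d-\tau+1,&d\le m,\\ pd/m,&d\ge m.\end{cases}\tag{4}$$

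**Theorem 2.** *Let $\kappa\ge2$. If $m<\tau$ or $d<\tau$, then $V=+\infty$. If $\tau\le m\le n-2$ and $d\ge\tau$, then, up to absolute constant factors,*
$$\boxed{\ V\asymp1+\frac{\kappa\,(n-\tau)^{1/p}}{\Gamma^2}.\ }$$

Each outlier uses up exactly one trace, and the remaining traces determine the exponent. The degree has no effect on this exponent. For $d=\tau$, the guarantee $V=O(\kappa)$ holds if and only if $m-\tau+1=\Omega(\log(n-\tau))$.

### 4.2 Lower Bound

**Theorem 3.** *If $\tau\le m\le n-2$, $d\ge\tau$ and $\kappa>1$, then*
$$V\ge10^{-3}\,\frac{(\kappa-1)(n-\tau)^{1/p}}{\Gamma^2}.$$

The proof uses a family of spectra with identical traces whose eigenvalues sweep a long interval. In each member, all but $k$ eigenvalues stay in a short initial part of that interval.

**Lemma 3.** *Let $k,p,M\ge1$ be integers and $\ell=k+p-1$. Set $w_l=M$ for $l\le p$ and $w_l=1$ for $l>p$. There are points $0=y_0<y_1<\dots<y_{\ell+1}=1$ and a set $\mathcal X\subset\prod_{l=1}^{\ell+1}(y_{l-1},y_l)$ such that:*

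1. *the sums $\pi_j(x)=\sum_lw_lx_l^j$, $1\le j\le\ell$, are constant on $\mathcal X$;*
2. *every point of $[0,1]\setminus\{y_0,\dots,y_{\ell+1}\}$ is a coordinate of some $x\in\mathcal X$;*
3. *$a:=y_p\le16\,\lceil k/(2p)\rceil^{-2}M^{-1/p}$.*

### 4.3 An Optimal Rule

We fit $\tau$ real numbers $z_i$ to the *last* $\tau$ traces $t_p,\dots,t_m$, on which the small eigenvalues have the least influence. The fit can be far from the true outliers $x_i$, for example when they are clustered. Nevertheless, a polynomial vanishing at the large $z_i$ is small at the large $x_i$.

**Lemma 4.** *Let $p\ge1$, $m=\tau+p-1$, $T>0$ and $R_i=41(1+i/p)^2T$. Let $x,z\in\mathbb R_+^\tau$ be sorted in nondecreasing order, with*
$$\Big|\sum_ix_i^j-\sum_iz_i^j\Big|\le T^j,\qquad p\le j\le m.$$
*Suppose that, for some $0\le k\le\tau$, we have $z_i\le R_k$ for $i\le k$ and $\min\{x_i,z_i\}>R_i$ for $i>k$. Then $q(s)=\prod_{i>k}(1-s/z_i)$ satisfies*
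$$|q(x_l)|\le(1500R_k/x_l)^{p+k}\qquad\text{whenever }x_l\ge6R_k.$$

The lemma assumes nothing about power sums of order below $p$ or about distances between the points. Its constants do not depend on $\tau$. The extra exponent $k$ lets us spend the $k$ unused degrees on a Chebyshev factor.

**Algorithm 1: Power-Sum Preconditioner**

**Input:** traces $t_p,\dots,t_m$, degree $d\ge\tau$, and a bound $T\ge\operatorname{tail}_p(B)$.

1. Let $Z$ be the set of nondecreasing $z\in\mathbb R_+^\tau$ with $0\le t_j-\sum_iz_i^j\le T^j$ for $p\le j\le m$.
2. Take the largest $k\in\{1,\dots,\tau\}$ such that some $z\in Z$ has $z_k\le R_k$, and fix this $z$. If there is no such $k$, take $k=0$ and any $z\in Z$.
3. Set $q(s)=\prod_{i>k}(1-s/z_i)$, $\rho=1500R_k$ and $g=\min\{p,d-\tau+1\}$.
4. Set $q_1(s)=q^{[2\rho]}(s)F_{k+g}\big(\frac s{4\rho}\big)$, $\Theta_1=4\rho/(k+g)^2$ and $\varphi_1=\operatorname{Prec}(q_1,\Theta_1)$. If $d\le m$, return $\varphi_1$.
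5. Set $N=\lfloor\frac{d+1}{m+1}\rfloor$ and $q_2(s)=\frac{\varphi_1(s)}{\varphi_1(0)}F_N\big(\frac{s\varphi_1(s)}{4\Theta_1}\big)$. Return $\operatorname{Prec}(q_2,4\Theta_1/N^2)$.

**Theorem 4.** *Let $m,d\ge\tau$ and $T\ge\operatorname{tail}_p(B)$. Algorithm 1 returns a polynomial $\varphi$ of degree at most $d$ with*
$$\operatorname{cond}_B(\varphi)\le C\Big(1+\frac T{\Gamma^2\lambda_n}\Big),$$
*where $C$ is an absolute constant.*

Step 2 involves only $\tau$ variables, independently of $n$. It is nonconvex, however, and our constant $C$ is large. The algorithm serves to establish what the traces allow, and we make no claim about its practical efficiency.

## 5 Rules without Spectral Bounds

### 5.1 Cutting Off the Outliers

With $\tau+1$ additional traces, we need neither the bound $T$ nor a nonconvex search. We apply the least-squares idea of [3, 4] to the measure $\sum_i\lambda_i^p\delta_{\lambda_i}$.

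**Theorem 5.** *Let $p\ge2$ be an integer. Let $q$ minimize $\operatorname{tr}(B^pq(B)^2)$ over $\mathcal Q_\tau$, and let $\Theta^p$, $\Theta\ge0$, be the minimal value. Then $\varphi_B=\operatorname{Prec}(q,\Theta)$ defines a $(2\tau+p,\tau)$-rule, and for every $B\succ0$,*
$$\operatorname{cond}_B(\varphi_B)\le4\operatorname{tail}_p(B)/\lambda_n.$$

Here $q$ is found from a Hankel linear system of size $\tau$. For $p\ge\log_2n$, the bound is at most $8\lambda_{\tau+1}/\lambda_n$.

### 5.2 Competing with the Best Polynomial

The benchmark for Krylov preconditioning in [1] is
$$K_\tau(B)=\inf_{\deg\varphi\le\tau}\operatorname{cond}_B(\varphi).$$
It benefits from clusters as well as outliers, and it is harder to reach from traces.

**Theorem 6.**

1. *If $m$ is a positive multiple of $2(\tau+1)$, there is an $(m,\tau)$-rule with $\operatorname{cond}_B(\varphi_B)\le4n^{(\tau+1)/m}K_\tau(B)$ for every $B\succ0$.*
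2. *If $\tau\le m<n/2$, then for every $(m,\tau)$-rule there is $B\succ0$ with $\operatorname{cond}_B(\varphi_B)\ge10^{-4}(n/m)^{\tau/(2m)}K_\tau(B)$.*

For $n\ge\tau^2$ we have $n/m\ge\sqrt n\,\tau/m$. In this range, as $n\to\infty$, a constant competitive ratio therefore takes $m=\Theta(\tau\log n)$ traces.

### 5.3 Discussion

All our rules produce fixed matrices, so they can be used in FGM. By (1), the resulting bound on the number of matrix-vector products is proportional to $d\sqrt{\beta/\alpha}$. On the class of Theorem 2, this factor is $\tau\sqrt{(n-\tau)\kappa}$ for $P_\tau$. Algorithm 1 with $m=d=2\tau+\lceil\log_2n\rceil$ reduces it to $O(\tau+\log n+\sqrt\kappa)$. Neither count includes the cost of obtaining the traces.

On the quadratic $\frac12\langle Bx,x\rangle$, GM with any constant step has worst-case contraction factor at least $(c-1)/(c+1)$, where $c=\operatorname{cond}_B(\varphi)$. Our lower bounds thus apply to the actual rate of this method. They do not restrict methods that adapt the polynomial to the observed gradients.

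We leave open whether, for $d=\tau$ and $p\ge2$, the guarantee $O(\operatorname{tail}_p(B)/\lambda_n)$ can be obtained from $\tau+p-1$ traces without the input $T$.

## A Proofs

We use three classical results.

- **Markov's inequality** [11]. A polynomial $h$ of degree at most $r$ satisfies $|h'(0)|\le2r^2\max_{[0,1]}|h|$.
- **The Korkin–Zolotarev inequality** [11]. A monic polynomial $W$ of degree $r$ satisfies $\int_0^b|W|\ge4^{-r}b^{r+1}$.
- **The Poincaré–Miranda theorem** [12]. A continuous map from a box in $\mathbb R^r$ to $\mathbb R^r$ has a zero if, for every $l$, its $l$th component is positive on one of the two faces orthogonal to the $l$th axis and negative on the other.

### A.1 Proof of Lemma 1

If $\Theta=0$, then $q(B)=0$ and $\varphi(B)=B^{-1}$. Let $\Theta>0$, and put $h(s)=2\Theta-(2\Theta-s)q^{[\Theta]}(s)$. Since $h(0)=0$, the function $\varphi=h/s$ is a polynomial of degree at most $d$. Moreover, $\varphi(0)=1-2\Theta(q^{[\Theta]})'(0)\ge1$.

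By (2), we have $s\le h(s)\le4\Theta$ on $[0,2\Theta]$. At an eigenvalue $s\ge2\Theta$, we have $|h(s)-2\Theta|\le|sq(s)|\le\Theta$. Hence $\min\{\lambda_n,\Theta\}\le h(\lambda_i)\le4\Theta$ for all $i$. ∎

### A.2 Proof of Lemma 2

For $s=\sin^2\theta$,
$$F_N(s)=\frac1{N^2}\sum_{j,l=1}^N\cos2(j-l)\theta=1-\frac2{N^2}\sum_{j,l=1}^N\sin^2(j-l)\theta.$$
Since $\sin^2j\theta\le j^2s$, we get $1-s(N^2-1)/3\le F_N(s)\le1$. Together with $0\le\Pi_N\le1$ on $[0,1]$, this gives the first claim.

The polynomial $\Pi_N$ has all its zeros in $[0,1]$ and has leading coefficient $\pm4^{N-1}$. This gives the second claim.

On $[0,1]$, the polynomial $\Pi_N$ runs between $0$ and $1$ exactly $N$ times. Among the elementary symmetric functions of the roots of $\Pi_N-y$, only $\sigma_N$ depends on $y$, and it does so affinely. Newton's identities give the third claim. ∎

### A.3 Proof of Theorem 1

Write $\varphi=\varphi_B$. As $\Lambda\to\infty$, we have $\Lambda^{-\tau}\varphi_*(\Lambda u)\to\prod_i(x_i-u)$ coefficientwise. So for large $\Lambda$, the polynomial $\varphi_*$ has distinct positive roots $z_1,\dots,z_\tau$, with $z_i/\Lambda\to x_i$.

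The formula for $\varphi_*$ shows that $\sigma_j(z)=\sigma_j(\lambda)$ for $j\le\tau$. Hence $z$ and $\lambda$ have the same first $\tau$ power sums. The Jacobian of these power sums at $z$ is nonsingular. By the inverse function theorem, for small $\varepsilon>0$ there is $z(\varepsilon)\to z$ such that $\operatorname{Diag}(z(\varepsilon),\varepsilon,\dots,\varepsilon)$ has the same first $\tau$ traces as $B$. The rule returns $\varphi$ for this matrix too, so
$$\varphi(z_1)\ge0.$$

Normalize $\varphi(\lambda_n)=\varphi_*(\lambda_n)=1$. It suffices to consider a sequence $\Lambda\to\infty$ along which $\operatorname{cond}_B(\varphi)$ is bounded. Then $\varphi(\Lambda x_i)\to0$. Interpolation at the points $x_i$ and $\lambda_n/\Lambda$ gives the coefficientwise limit
$$\varphi(\Lambda u)\to\psi(u):=\prod_i(1-u/x_i).$$
The same limit holds for $\varphi_*(\Lambda u)$. By the mean value theorem, both $\varphi(\lambda_1)-\varphi(z_1)$ and $\varphi_*(\lambda_1)-\varphi_*(z_1)$ equal $\frac{\lambda_1-z_1}\Lambda(\psi'(x_1)+o(1))$, where $\psi'(x_1)\ne0$. Since $\varphi(z_1)\ge0=\varphi_*(z_1)$,
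$$\operatorname{cond}_B(\varphi)\ge\frac{\lambda_1\varphi(\lambda_1)}{\lambda_n}\ge(1-o(1))\frac{\lambda_1\sigma_\tau(\lambda_{-1})}{\lambda_n\sigma_\tau(\lambda_{-n})}.$$
Comparing the coefficients of $\Lambda^\tau$ shows that the last fraction tends to $\operatorname{tail}_1(B)/\lambda_n$. ∎

### A.4 Proof of Lemma 3

**The points $y_l$.** For $a\in[0,1]$, let $\omega_a$ equal $M$ on $[0,a]$ and $1$ on $(a,1]$. Let $U$ minimize $\int_0^1\omega_a|U|$ over monic polynomials of degree $\ell$. With $\xi=\omega_a\operatorname{sign}U$, the optimality condition is
$$\int_0^1\xi v=0\qquad\text{for all polynomials $v$ with }\deg v\le\ell-1.\tag{5}$$
Thus $U$ changes sign at $\ell$ points $y_1<\dots<y_\ell$ of $(0,1)$. Otherwise a polynomial $v$ with the same sign changes would violate (5).

Two minimizers give equality in the triangle inequality, so they have the same signs and the same zeros. Hence the minimizer is unique. The objective is jointly continuous and uniformly coercive, so the minimizer depends continuously on $a$. By the intermediate value theorem, we can choose $a$ with $y_p=a$. Then $|\xi|=w_l$ on $J_l=(y_{l-1},y_l)$.

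**The set $\mathcal X$.** Let $x_l^0$ be the left endpoint of $J_l$ if $\xi>0$ on $J_l$, and the right endpoint otherwise. For $x\in\prod_l\overline{J_l}$, let $E_x$ be the union of the segments between $x_l^0$ and $x_l$. By (5), for $\deg v\le\ell-1$,
$$\Phi_x(v):=\sum_lw_l\int_{x_l^0}^{x_l}v=\int_{E_x}\xi v=-\int_{[0,1]\setminus E_x}\xi v.\tag{6}$$
Let $\mathcal X$ consist of all $x\in\prod_lJ_l$ such that $\Phi_x$ vanishes on these polynomials. Taking $v=js^{j-1}$ proves claim 1.

Put $U_j=U/(s-y_j)$ for $1\le j\le\ell$, $U_0=U_{\ell+1}=0$, and $v_l=U_l-U_{l-1}$. On $[0,1]\setminus\overline{J_l}$ the ratio $v_l/U$ is positive, so $\xi v_l>0$ almost everywhere there. The $U_j$ form a basis of the polynomials of degree below $\ell$. Hence any $\ell$ of $v_1,\dots,v_{\ell+1}$ also form a basis.

Fix $i$ and $x_i\in J_i$, and let $l\neq i$. If $x_l=x_l^0$, then $E_x$ misses $J_l$ and contains a part of $J_i$, so $\Phi_x(v_l)>0$. If $x_l$ is the other endpoint of $J_l$, the last expression in (6) gives $\Phi_x(v_l)<0$. The Poincaré–Miranda theorem yields coordinates $x_l$, $l\ne i$, such that $\Phi_x(v_l)=0$ for all $l\ne i$. These coordinates are interior because the inequalities on the faces are strict. This proves claim 2.

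**The bound on $a$.** Let $N=\lceil k/(2p)\rceil$, $\delta=N^{-2}$ and $W(s)=\prod_{1\le j<p}(s-y_j)$. The polynomial $WF_N^{2p}$ has degree $p-1+2p(N-1)\le\ell-1$, and $\xi W$ has constant sign on $[0,a]$. So (5) gives
$$M\int_0^a|W|F_N^{2p}\le\int_a^1s^{p-1}F_N^{2p}.$$
Let $b=\min\{a,\delta\}$. By Lemma 2 and the Korkin–Zolotarev inequality,
$$4M(b/16)^p\le\int_a^\infty s^{p-1}\min\{1,\delta/s\}^{2p}\,ds.$$
If $a\le\delta$, the right side is at most $2\delta^p$. If $a>\delta$, it is at most $\delta^{2p}a^{-p}$. In both cases $a\le16\delta M^{-1/p}$. ∎

### A.5 Proof of Theorem 3

We start with two observations. First, if $\varphi(B)\succ0$ and $\deg\varphi\le d$, then $q(u)=\varphi(\lambda_n+u)/\varphi(\lambda_n)$ belongs to $\mathcal Q_d$, and
$$\operatorname{cond}_B(\varphi)\ge\frac1{\lambda_n}\max_i|u_iq(u_i)|,\qquad u_i=\lambda_i-\lambda_n.\tag{7}$$

Second, let $\eta_r=1/(3(r+1)^2)$. Every dense set $D\subset(0,1)$ has a finite subset $D_0$ with
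$$\max_{s\in D_0}|sq(s)|>\eta_r\qquad\text{for all }q\in\mathcal Q_r.\tag{8}$$
Indeed, the closed sets $\{q\in\mathcal Q_r:|sq(s)|\le\eta_r\}$, $s\in D$, have empty intersection by Markov's inequality. Any $r$ of them have compact intersection. So finitely many of them already have empty intersection.

Take $M=\lfloor(n-\tau-1)/p\rfloor\ge1$. Then $n-\tau\le2Mp$, and therefore $M^{1/p}\ge\frac12(n-\tau)^{1/p}$. We use the weights $w_l$ and sums $\pi_j$ from Lemma 3.

Given $a,\eta>0$, call a finite set $X\subset\mathbb R^{p+k}$ a *$(k,r)$-family* if:

- each $x\in X$ satisfies $0<x_1<\dots<x_{p+k}$ and $x_p<a$;
- $\pi_1,\dots,\pi_{p+k-1}$ are constant on $X$;
- each $q\in\mathcal Q_r$ satisfies $|sq(s)|>\eta$ at some coordinate $s$ of some $x\in X$.

By Lemma 3 and (8), a $(k,r)$-family exists with $\eta=\eta_r$ and with $a$ as in that lemma.

**From a family to a lower bound.** Let $X$ be a $(\tau,d)$-family. To each $x\in X$, associate a matrix with eigenvalues $1+(\kappa-1)x_l/a$ of multiplicity $w_l$, and with $n-Mp-\tau\ge1$ further eigenvalues equal to $1$. These matrices satisfy $\lambda_n=1$ and $\lambda_{\tau+1}\le\kappa$, and they share their first $m$ traces. Any rule returns one polynomial for all of them. By (7), after rescaling the variable,
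$$V\ge(\kappa-1)\eta/a.\tag{9}$$

**The case $d\ge m$.** Take $k=\tau$ and $r=d$. Since $\lceil\tau/(2p)\rceil\ge(\tau+p)/(3p)=(m+1)/(3p)$,
$$\frac\eta a\ge\frac{M^{1/p}(m+1)^2}{432\,p^2(d+1)^2}\ge\frac{(n-\tau)^{1/p}}{864\,\Gamma^2}.$$

**The case $d<m$.** We claim that a $(k,r)$-family $X$ yields a $(k+1,r+1)$-family with the same $a$ and $\eta$.

Put $\ell=p+k$, and let $\Lambda$ be large. For each $x\in X$, we seek $x'$ near $x$ and append to it the coordinate $y=(\Lambda^\ell-\pi_\ell(x'))^{1/\ell}$. The extended vector has $\ell$th power sum $\Lambda^\ell$, independently of $x$. We also require
$$\pi_j(x')+(y^j-\Lambda^j)=\pi_j(x),\qquad1\le j<\ell.$$
With $\varepsilon=1/\Lambda$, the term
$$y^j-\Lambda^j=\varepsilon^{-j}\big[(1-\varepsilon^\ell\pi_\ell(x'))^{j/\ell}-1\big]$$
extends analytically to $\varepsilon=0$ and vanishes there. The Jacobian of $(\pi_1,\dots,\pi_{\ell-1})$ at $x$ has full row rank. The implicit function theorem therefore gives solutions $x'\to x$. For large $\Lambda$, the extended vectors have the first two properties of a family.

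Suppose the third property fails along a sequence $\Lambda\to\infty$, with polynomials $q_\Lambda\in\mathcal Q_{r+1}$. The coordinates in $X$ take at least $r+1$ distinct values, since otherwise some $q\in\mathcal Q_r$ would vanish at all of them. Interpolation at $0$ and at the perturbations of these values shows that the $q_\Lambda$ have bounded coefficients. Pass to a limit $q$. Since $|yq_\Lambda(y)|\le\eta$ and $y\to\infty$, the coefficient of $s^{r+1}$ in $q$ is zero. Thus $q\in\mathcal Q_r$, and $|sq(s)|\le\eta$ at all coordinates in $X$. This contradiction proves the claim.

Now start from a $(1,\Gamma)$-family with $a\le16M^{-1/p}$ and $\eta=\eta_\Gamma$. Applying the claim $\tau-1$ times gives a $(\tau,d)$-family with
$$\frac\eta a\ge\frac{M^{1/p}}{48(\Gamma+1)^2}\ge\frac{(n-\tau)^{1/p}}{384\,\Gamma^2}.$$
In both cases, (9) completes the proof. ∎

### A.6 Proof of Lemma 4

Write $R=R_k$ and $\nu=p+k$. The definition of $R_i$ gives
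$$\sum_{i>k}\frac1{R_i}\le\frac{p^2}{41T(p+k)}=\frac\nu R.\tag{10}$$
Let $\xi=\sum_i\xi_i$, where $\xi_i(s)=\mathbf 1[s<x_i]-\mathbf 1[s<z_i]$, and let
$$I_j=\int_0^\infty\xi(s)s^{j-1}ds=\frac1j\sum_i(x_i^j-z_i^j).$$
By assumption, $|I_j|\le T^j$ for $p\le j\le m$, and $|\xi|\le k$ on $[0,R]$. We first bound the moments of order below $p$, and then apply Cauchy's estimate.

**Step 1: a polynomial with the signs of $\xi$.** The function $\xi_i$ is supported between $a_i=\min\{x_i,z_i\}$ and $\bar a_i=\max\{x_i,z_i\}$. Both sequences are nondecreasing. If $i<l$ and $\xi_i,\xi_l$ have opposite signs, then $\bar a_i\le a_l$, because $x$ and $z$ are sorted.

List, in increasing order, the indices $i$ for which $\xi_i$ is not identically zero on $(R,\infty)$. Let $J$ be the set of listed indices whose sign differs from that of their predecessor, and put
$$W(s)=\prod_{l\in J}(1-s/a_l).$$
Then $\xi W$ has constant sign on $(R,\infty)$. Listed indices $i\le k$ all have positive sign, so every $l\in J$ exceeds $\max\{k,1\}$. With $\nu'=p+\max\{k,1\}-1$, this gives
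$$\nu'+\deg W\le m,\qquad p\le\nu',\qquad\nu\le2\nu'.$$
Let $\|v\|_*=\max_{|w|=R/2}|v(w)|$, with $w$ complex. Using (10) and $1-u\ge e^{-2u}$ on $[0,\frac12]$, we obtain
$$0<W\le1\ \text{ on }[0,R],\qquad W(R/2)\ge e^{-\nu},\qquad\|W\|_*\le e^{\nu/2}.$$

**Step 2: the low moments.** Let $v$ be a polynomial of degree at most $m-1$ that is divisible by $s^{\nu'-1}$. Cauchy's bounds on its coefficients and the inequality $2T/R\le2/41<e^{-3}$ give
$$\Big|\int_0^\infty\xi v\Big|\le\|v\|_*\frac R2\sum_{j\ge\nu'}\Big(\frac{2T}R\Big)^j\le R\,e^{-3\nu/2}\|v\|_*.\tag{11}$$

Fix $1\le j<p$ and put $b=\nu'-j\ge1$. Let $S$ be the Taylor polynomial of $1/W$ at zero, truncated after degree $b-1$. The series of $1/W$ has nonnegative coefficients. Hence $0\le WS\le1$ on $[0,R]$, and $\|S\|_*\le e^\nu$. Split
$$I_j=\int_0^\infty\xi s^{j-1}(1-WS)+\int_0^R\xi s^{j-1}WS+\int_R^\infty\xi s^{j-1}WS.$$
Estimate (11) applies to the first integral and bounds its modulus by $2R^j$. The second has modulus at most $kR^j$.

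For the third, let $H=\max_{[0,R]}s^bW(s)$, attained at $s_*$. Then $H\ge(R/2)^be^{-\nu}$. For $s\ge R$,
$$0\le S(s)\le(s/s_*)^bS(s_*)\le s^b/H.$$
Since $\xi W$ has constant sign on $(R,\infty)$, the modulus of the third integral is at most
$$\frac1H\Big|\int_R^\infty\xi Ws^{\nu'-1}\Big|\le\frac1H\Big|\int_0^\infty\xi Ws^{\nu'-1}\Big|+k\int_0^R\frac{s^bW}H\,s^{j-1}\le R^j+kR^j,$$
where we used (11) again. Thus $|I_j|\le(2k+3)R^j$, and here $p\ge2$. Together with the assumption for $j\ge p$, this yields
$$|I_j|\le2\nu R^j,\qquad1\le j\le m.\tag{12}$$

**Step 3: the values of $q$.** Define
$$\chi_x(w)=\prod_i(w-x_i),\qquad\chi_z(w)=\prod_i(w-z_i),\qquad G(w)=\exp\Big(-\sum_{j=1}^mI_jw^{-j}\Big).$$
By (12), $e^{-\nu}\le|G(w)|\le e^\nu$ for $|w|\ge3R$. For large $|w|$ we have $\chi_x/\chi_z=\exp(-\sum_{j\ge1}I_jw^{-j})$. Hence
$$\chi_zG-\chi_x=O(w^{\tau-m-1})=O(w^{-p}).$$
This difference is analytic for $w\ne0$, and its Laurent coefficients of negative order are those of $\chi_zG$. Apply Cauchy's estimate to these coefficients and sum the series at $s=x_l\ge6R$, where $\chi_x(s)=0$:
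$$|\chi_z(s)G(s)|\le2\,(3R/s)^p\max_{|w|=3R}|\chi_z(w)G(w)|.$$
The polynomial $\chi_z(w)$ is a nonzero multiple of $q(w)\prod_{i\le k}(w-z_i)$. On the circle $|w|=3R$, we have $|q(w)|\le e^{3\nu}$ by (10). For $i\le k$, we also have $|w-z_i|\le4R$ and $s-z_i\ge5s/6$. Therefore
$$|q(s)|\le2e^{5\nu}(3R/s)^p(5R/s)^k\le(1500R/s)^\nu.\qquad∎$$

### A.7 Proof of Theorem 4

Let $x$ be the vector of the $\tau$ largest eigenvalues, in nondecreasing order. Since $\sum_{i>\tau}\lambda_i^j\le T^j$ for $j\ge p$, we have $x\in Z$. By the maximality of $k$, every $y\in Z$ has $y_i>R_i$ for $i>k$. So Lemma 4 applies to $x$ and $z$.

For $0\le s\le4\rho$, estimate (2) and Lemma 2 give $|sq_1(s)|\le\Theta_1$. An eigenvalue $s>4\rho$ exceeds $T$, so it is a coordinate of $x$. By (2) and Lemmas 2 and 4,
$$|sq_1(s)|\le(\rho/s)^{p+k}\,\Theta_1\,(s/\rho)^{k+g}\le\Theta_1,$$
since $g\le p$. Moreover, $\deg q_1\le\tau+g-1=\min\{m,d\}$, and
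$$\Theta_1=C_1T\frac{(p+k)^2}{p^2(g+k)^2}\le\frac{C_1T}{g^2},\qquad C_1=4\cdot1500\cdot41.$$
If $d\le m$, then $g=\Gamma$, and Lemma 1 completes the proof.

If $d>m$, then $g=p$, $N\ge d/(4m)$ and $\deg q_2\le N(m+1)-1\le d$. By the last statement of Lemma 1 and by Lemma 2,
$$\|Bq_2(B)\|\le4\Theta_1/N^2\le64C_1T/\Gamma^2.$$
It remains to apply Lemma 1 to $q_2$. ∎

### A.8 Proof of Theorem 2

For $m,d\ge\tau$, combine Theorem 3, the bound $V\ge1$, and Theorem 4 with $T=\kappa(n-\tau)^{1/p}$.

Let $m<\tau$. For $y\in(0,1)$, take the eigenvalues $1+\Lambda u$, where $u$ runs over the $m+1\le\tau$ roots of $\Pi_{m+1}(u)=y$. Let all other eigenvalues equal $1$. By Lemma 2, the first $m$ traces do not depend on $y$. As $y$ varies, the roots fill a dense subset of $(0,1)$. So (7) and (8) give $V\ge\Lambda\eta_d$.

Let $d<\tau$. Take the eigenvalues $1+\Lambda j$ for $1\le j\le d+1$, and let all others equal $1$. By interpolation, $\max_j|jq(j)|\ge c_d>0$ for all $q\in\mathcal Q_d$. So (7) gives $V\ge\Lambda c_d$.

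In both cases, $\Lambda$ is arbitrary. ∎

### A.9 Proof of Theorem 5

The objective depends only on $t_p,\dots,t_{p+2\tau}$. Testing it with $\prod_{i\le\tau}(1-s/\lambda_i)$ gives $\Theta\le\operatorname{tail}_p(B)$. At an eigenvalue $s\ge2\Theta$, we have $|q(s)|\le(\Theta/s)^{p/2}\le\Theta/s$. Apply Lemma 1 and use $\operatorname{tail}_p(B)\ge\lambda_n$. ∎

### A.10 Proof of Theorem 6

**Upper bound.** Let $\deg\varphi\le\tau$ and $\varphi(B)\succ0$. Write $\varphi(s)/\varphi(\lambda_n)=\prod_j(1-\omega_j(s-\lambda_n))$, and replace each $\omega_j$ by $\max\{\operatorname{Re}\omega_j,0\}$. This does not increase the modulus for $s\ge\lambda_n$, and it makes the value at zero at least one. Dividing by that value gives $\tilde q\in\mathcal Q_\tau$ with
$$\|B\tilde q(B)\|\le\lambda_n\operatorname{cond}_B(\varphi).$$

The number $r=m/(\tau+1)$ is even. Let $q$ minimize $\operatorname{tr}[(Bq(B))^r]$ over $\mathcal Q_\tau$, with minimal value $\Theta^r$, $\Theta\ge0$. This is a convex problem determined by $t_1,\dots,t_m$. Comparing $q$ with all the polynomials $\tilde q$ gives
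$$\|Bq(B)\|\le\Theta\le n^{1/r}\lambda_nK_\tau(B).$$
By Lemma 1, the rule $\operatorname{Prec}(q,\Theta)$ has the required guarantee.

**Lower bound.** Put
$$N=\Big\lfloor\frac{\tau+1}2\Big\rfloor,\qquad p=\Big\lfloor\frac mN\Big\rfloor\ge1,\qquad M=\Big\lfloor\frac{n-1}{2m}\Big\rfloor\ge\max\Big\{1,\frac n{4m}\Big\}.$$
Take $\mathcal X$ from Lemma 3 with $k=1$, so that $a\le16M^{-1/p}$.

For $x\in\mathcal X$ and $\varepsilon>0$, define a matrix $B_x$ as follows. For each $l$ and each root $u$ of $\Pi_N(u)=x_l$, it has the eigenvalue $\varepsilon+u$ with multiplicity $w_l$. This accounts for $N(Mp+1)\le2Mm\le n-1$ eigenvalues. The others equal $\varepsilon$. By Lemma 2 and the constancy of $\pi_1,\dots,\pi_p$, all matrices $B_x$ share their first $m$ traces.

As $x$ varies, the roots $u$ fill a dense subset of $(0,1)$. By (7) and (8), there is a finite set $X\subset\mathcal X$, independent of $\varepsilon$, such that any rule has condition number at least $\eta_\tau/\varepsilon$ on some $B_x$ with $x\in X$.

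On the other hand, $q_x=F_N\cdot(1-\Pi_N/x_{p+1})$ belongs to $\mathcal Q_\tau$. At a root of $\Pi_N(u)=x_l$,
$$uq_x(u)=\frac{x_l}{N^2}\Big(1-\frac{x_l}{x_{p+1}}\Big)\in\Big[0,\frac a{N^2}\Big].$$
For small $\varepsilon$, continuity gives $\|B_xq_x(B_x)\|\le2a/N^2$ for all $x\in X$. Lemma 1 then gives $K_\tau(B_x)\le8a/(N^2\varepsilon)$.

Since $N\ge(\tau+1)/3$ and $1/p\ge\tau/(2m)$, the competitive ratio is at least
$$\frac{\eta_\tau N^2}{8a}\ge\frac{M^{1/p}}{3456}\ge\frac1{3456}\Big(\frac n{4m}\Big)^{\tau/(2m)}\ge10^{-4}\Big(\frac nm\Big)^{\tau/(2m)}.\qquad∎$$
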